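# On the Sensitivity of Polynomial-Time Reward Inference: An Exact Exponent for Biased Human Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Bhatia and Dragan bounded the error of a maximum-likelihood reward linearly in the error of the human model, which argues for building human biases into that model. But a model that plans with false beliefs need not have a concave likelihood, even with unlimited data. We therefore ask: *how accurate must a human model be when the learner has to run in polynomial time?* We answer this for every bias in the believed transition probabilities or the discount factor. Each such bias has an exponent $\beta\in[0,1]$, determined by the Rényi divergences between believed and real transitions. With model error $\varepsilon$ and $n$ observations, a convex program achieves squared reward error of order $(\varepsilon+1/n)^\beta$. When $\beta<1$, no polynomial-time estimator improves the exponent on either term unless $\mathsf{NP}=\mathsf{RP}$, although maximum likelihood has exponent $1$. The linear bound is efficiently attainable exactly when the $\chi^2$-divergence of the beliefs lies below a threshold set by the discount factors. Myopia always has $\beta=1$. Illusion of control, at the parameters used by Hong et al., drives $\beta$ down to $0.11$.

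## 1 Introduction

A learner that infers rewards from demonstrations needs a model of how rewards turn into behavior, and every such model is somewhat wrong. Hong et al. (2023) asked how much this matters. Assuming that action probabilities are strongly log-concave in the reward parameters, they bounded the squared error of the maximum-likelihood estimate (MLE) by a multiple of the KL divergence $\varepsilon$ between the human and the model. They concluded that better human models pay off. Their main examples of bias are humans who plan with mistaken dynamics or with a different discount factor.

This conclusion presumes that the learner can maximize the likelihood. Log-concavity makes that easy, but Hong et al. show that it can fail in a small gridworld. For a model that plans in the true environment there is a second route to tractability: the expected log-likelihood telescopes into a concave function. That identity relies on the model's beliefs being correct. So the refinements that reduce $\varepsilon$ can also remove the reason inference was tractable. *Does the linear bound survive when the learner must be efficient, and if not, what replaces it?*

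We show that the answer depends on one number. Suppose that the model plans with dynamics $\tilde P$ and discount $\tilde\gamma$, while the data are generated with $P$ and $\gamma$. Take the largest $p\in[1,2]$ such that every transition allowed by the bias satisfies
$$\tilde\gamma^{\,p}\gamma^{1-p}\sum_{s'}\tilde P(s'\mid s,a)^p\,P(s'\mid s,a)^{1-p}\le 1,$$
and put $\beta=2(p-1)/p$.

Our first result is negative. If $\beta<1$ and $\mathsf{NP}\ne\mathsf{RP}$, no efficient estimator has a better exponent than $\varepsilon^\beta$, even with any polynomial amount of data. With a perfect human model, none has a better exponent than $n^{-\beta}$. Our second result matches the first: one convex program attains both rates for every bias. In particular, the linear bound is efficiently attainable if and only if
$$\tilde\gamma^{\,2}\big(1+\chi^2(\tilde P\,\|\,P)\big)\le\gamma$$
for every allowed transition. We then evaluate $\beta$ for the biases that Hong et al. analyzed.

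## 2 Related Work

Our human model is the soft-optimal policy of maximum causal entropy inverse reinforcement learning (Ziebart et al., 2010) and dynamic discrete choice (Rust, 1987). For a model that plans in the true environment, Schlaginhaufen and Kamgarpour (2026) prove $O(1/n)$ rates for a convex estimator, allowing misspecification and assuming no uniform state coverage. They also show that the empirical likelihood can be non-concave. We determine for which false beliefs an efficient $1/n$ rate remains possible, and we find the best exponent for all the others.

Herman et al. (2016) and Reddy et al. (2018) fit models with internal dynamics by local optimization. Chan et al. (2021) treat biases as changes to the Bellman update. Viano et al. (2021) and Skalse and Abate (2024) quantify the harm done by assuming the wrong dynamics, and the latter also treat the discount. In our setting the learner is told the bias, and the obstacle is computational.

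Our estimator has clear precedents. Su and Judd (2012) treat values as variables constrained by the Bellman equation. Tran et al. (2025) relax those constraints to convex inequalities and prove that the relaxation is exact for complete paths in deterministic, correctly perceived networks. We use the same relaxation where it need not be exact, and our contribution is to bound its error and show that the bound is optimal. The analysis propagates errors in weighted $L^q$ norms, as in Munos (2007). The Rényi moments involved are familiar from importance sampling (Metelli et al., 2018).

More broadly, efficient learners can need more data than unrestricted ones (Decatur et al., 2000; Servedio, 2000). We borrow from that line of work the device of placing the solution of a hard problem in rare observations. Blanc et al. (2025) base such tradeoffs on NP-hardness in PAC learning. Rohatgi et al. (2025) prove cryptographic lower bounds on the approximation *factor* in misspecified imitation learning. To our knowledge, the optimal *exponent* for efficient reward inference under biased models has not been studied.

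## 3 Problem Setup

**Reward parameters.** The environment has finite state and action sets $\mathcal S,\mathcal A$, dynamics $P$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. Rewards are linear, $r(s,a;\theta)=\langle\phi(s,a),\theta\rangle$, with $\theta$ in a full-dimensional compact box $\Theta\subset\mathbb R^d$. They are bounded in absolute value by an integer $R_{\max}$.

**The human and the model.** The human has reward parameter $\theta^*\in\Theta$ and follows an arbitrary stationary policy $\pi^*$. The learner sees $n$ independent pairs $(s_i,a_i)$ from the occupancy measure
$$w^*(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_{\rho,P,\pi^*}(s_t=s,\ a_t=a).$$
The learner's model plans with known dynamics $\tilde P$ and discount $\tilde\gamma\in(0,1)$. Writing $(Tf)(s,a)=\tilde\gamma\sum_{s'}\tilde P(s'\mid s,a)f(s')$, it is defined by
$$V_\theta(s)=\log\sum_a e^{r(s,a;\theta)+TV_\theta(s,a)},\qquad \tilde\pi(a\mid s;\theta)=e^{r(s,a;\theta)+TV_\theta(s,a)-V_\theta(s)}.$$
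The MLE $\tilde\theta$ maximizes $\sum_i\log\tilde\pi(a_i\mid s_i;\theta)$ over $\Theta$.

**Human model error.** We use the weighted policy divergence of Hong et al.:
$$\Delta(\theta)=\mathbb E_{s\sim w^*}\,D_{\rm KL}\big(\pi^*(\cdot\mid s)\,\|\,\tilde\pi(\cdot\mid s;\theta)\big),\qquad \varepsilon=\Delta(\theta^*).$$
Thus $\varepsilon$ is the error that remains after the bias has been modeled.

**Biases.** A bias is a way of misperceiving chance and time that applies across environments.

**Definition 1.** A *bias* $\mathcal B$ consists of rational discounts $\gamma,\tilde\gamma$ and a nonempty set $\mathcal L$ of pairs $(\mu,\tilde\mu)$ of rational probability vectors of equal length. Each pair is a lottery together with its perceived version. An instance *has bias $\mathcal B$* if it uses these discounts and, for each $(s,a)$, either $\tilde P(\cdot\mid s,a)=P(\cdot\mid s,a)$, or $(P(\cdot\mid s,a),\tilde P(\cdot\mid s,a))$ is a pair in $\mathcal L$ with its outcomes labeled by distinct states.

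**Definition 2.** For $p\in(1,2]$, let
$$M(p)=\tilde\gamma^{\,p}\gamma^{1-p}\sup_{(\mu,\tilde\mu)\in\mathcal L}\ \sum_{j:\,\tilde\mu_j>0}\tilde\mu_j^{\,p}\,\mu_j^{1-p},$$
where $0^{1-p}=\infty$. The *exponent* $\beta$ of the bias is the supremum of $2(p-1)/p$ over all $p$ with $M(p)\le1$. If there is no such $p$, then $\beta=0$.

If $\beta>0$, each pair's contribution to $M$ is continuous and log-convex in $p$, with limit $\tilde\gamma<1$ at $p=1$. Hence $M(p)\le1$ at $p=2/(2-\beta)$, and $M(p)<1$ for all smaller $p>1$.

**Reward inference error.** We measure error by $\|\hat\theta-\theta^*\|_2^2$. To make $\theta^*$ identifiable, we keep one consequence of log-concavity. Let $D_{1/2}(\nu,\nu')=-2\log\sum_a\sqrt{\nu_a\nu'_a}$.

**Assumption 1.** For some $c>0$ and all $\theta\in\Theta$,
$$\mathbb E_{s\sim w^*}\,D_{1/2}\big(\tilde\pi(\cdot\mid s;\theta),\tilde\pi(\cdot\mid s;\theta^*)\big)\ge\frac c4\|\theta-\theta^*\|_2^2 .$$

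Strong log-concavity with constant $c$ implies this with the same $c$ (Appendix A). Define
$$V_{\max}=\frac{R_{\max}+\lceil\log_2|\mathcal A|\rceil+1}{1-\tilde\gamma},\qquad B=3V_{\max},\qquad \varepsilon_n=2\varepsilon+\frac{(B+4)|\mathcal S||\mathcal A|}{n}.$$
A standard argument shows that the MLE keeps a linear bound under every bias. This is our baseline.

**Proposition 3.** *Under Assumption 1, every $\theta\in\Theta$ satisfies $\|\theta-\theta^*\|_2^2\le4(\varepsilon+\Delta(\theta))/c$, and the MLE satisfies $\mathbb E\|\tilde\theta-\theta^*\|_2^2\le6\varepsilon_n/c$.*

**Goal: the best bound available in polynomial time.** Let $N$ be $R_{\max}$ plus the bit length of the rational tables describing $P,\tilde P,\rho,\phi,\Theta$. An estimator receives these tables and the data. It is *efficient* if it runs in randomized time polynomial in $N$ and $n$. The bias is fixed throughout, and constants may depend on it.

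## 4 The Bad News: A Computational Lower Bound

We first show that efficient estimators cannot exceed the exponent $\beta$, even if they may lose any polynomial factor in $N$.

**Theorem 4.** *Let $\mathcal B$ have exponent $\beta$, let $\beta<b\le1$, and let $k\ge1$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient estimator satisfies either of the following guarantees for all $n$ and all problems with bias $\mathcal B$ that obey Assumption 1:*

*(a) $\ \mathbb E\|\hat\theta-\theta^*\|_2^2\le N^k(\varepsilon^b+n^{-1/k})/c$;*

*(b) $\ \mathbb E\|\hat\theta-\theta^*\|_2^2\le N^kn^{-b}/c$ whenever $\varepsilon=0$.*

*This holds already with two actions, $R_{\max}=5$, one pair from $\mathcal L$, and otherwise deterministic transitions.*

Part (a) concerns sensitivity, since it allows an arbitrarily slow polynomial rate in $n$. Part (b) shows that a perfect human model does not remove the difficulty. All proofs are in Appendix B.

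**Intuition.** Picture a long corridor with a choice at its far end. The human expects to get through with discounted probability $u$, but does so with discounted probability $v$. The value of the far choice is a convex function of $\theta$, and it shifts the decision at the entrance by about $u$. Each visit to the entrance therefore carries information of order $u^2$, and the MLE succeeds once $\varepsilon+1/n\ll u^2$.

Decoding the entrance decisions, however, means solving an NP-hard system of equations. An efficient learner must rely on behavior at the far end. That behavior is unobserved if $1/n\gg v$, and a model error of size $v$ can erase it. The bias allows corridors with $v$ as small as roughly $u^{2/\beta}$, which produces the gap.

Inside this gap, efficient inference can fail completely.

**Corollary 5.** *Let $\beta<1$, $\eta\in(0,1)$ and $k\ge1$. There is a family of problems with bias $\mathcal B$, $\varepsilon=0$ and $n\le N^{O(1)}$ on which the MLE satisfies $\mathbb E\|\tilde\theta-\theta^*\|_2^2\le N^{-k}\|\theta^*\|_2^2$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient estimator satisfies*
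$$\mathbb E\|\hat\theta-\theta^*\|_2^2\le(1-\eta)\|\theta^*\|_2^2$$
*throughout this family.*

For comparison, ignoring the data and returning $0$ gives error $\|\theta^*\|_2^2$.

## 5 The Good News: A Matching Upper Bound

Corridors turn out to be the worst case. For $V\in\mathbb R^{\mathcal S}$, put
$$\ell_{\theta,V}(s,a)=r(s,a;\theta)+TV(s,a)-V(s),$$
which is linear in $(\theta,V)$. The soft Bellman equation says that $e^{\ell_{\theta,V}}$ sums to one at every state. The *relaxed MLE* asks only that it sum to at most one:
$$\max_{\theta\in\Theta,\ \|V\|_\infty\le V_{\max}}\ \frac1n\sum_{i=1}^n\ell_{\theta,V}(s_i,a_i)\quad\text{subject to}\quad\sum_ae^{\ell_{\theta,V}(s,a)}\le1\ \text{ for all }s.\tag{1}$$
The feasible set is convex and bounded, and it contains $\Theta\times[V_{\max}-\frac12,V_{\max}]^{\mathcal S}$. The ellipsoid method (Grötschel et al., 1988) therefore finds a feasible point within $1/n$ of the optimum in polynomial time. Let $\hat\theta$ be its reward parameter. The program does not need to know $P$, $\gamma$, $\varepsilon$, $c$ or $\beta$.

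**Intuition.** The relaxation can inflate a state's value by leaving some probability unassigned there. It pays in likelihood according to how often the state is really visited. The inflation distorts earlier decisions according to how often the model expects to visit it. Hölder's inequality converts between these two weights, and the distortion enters the KL divergence only at second order.

**Theorem 6.** *Let $0<b\le\beta$, $p=2/(2-b)$ and $\lambda=M(p)^{1/p}\le1$. For every instance with bias $\mathcal B$ and every human policy, the relaxed MLE satisfies*
$$\mathbb E\,\Delta(\hat\theta)\le2\varepsilon_n+\tfrac32\Lambda^2B^{2-b}\varepsilon_n^{\,b},\qquad \Lambda=\min\left\{\frac{\lambda}{1-\lambda},\ \frac{|\mathcal S|}{1-\tilde\gamma}\Big(\frac{|\mathcal S||\mathcal A|}{1-\gamma}\Big)^{b/2}\right\},$$
*where $1/0=\infty$. Under Assumption 1, it follows that*
$$\mathbb E\|\hat\theta-\theta^*\|_2^2\le\frac{10\varepsilon_n+6\Lambda^2B^{2-b}\varepsilon_n^{\,b}}{c}.$$

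The theorem assumes neither log-concavity nor state coverage. When $\lambda<1$, which includes every $b<\beta$, the limiting bound as $n\to\infty$ has no explicit dependence on $|\mathcal S|$ or $d$. Together, the two theorems answer our question.

**Corollary 7.** *Suppose $\mathsf{NP}\ne\mathsf{RP}$, and let $b\in(0,1]$. An efficient estimator with*
$$\mathbb E\|\hat\theta-\theta^*\|_2^2\le N^{O(1)}\,\frac{(\varepsilon+1/n)^b}{c}$$
*on all problems with bias $\mathcal B$ that obey Assumption 1 exists if and only if $b\le\beta$.*

### 5.1 Evaluating the exponent for specific biases

**Internal dynamics.** Hong et al. measure false beliefs in $\ell_1$ distance. For computation, what matters is the ratio of believed to real probabilities. Let $\chi^2(\tilde\mu\|\mu)=\sum_j\tilde\mu_j^2/\mu_j-1$.

**Corollary 8.** *(i) A bias has $\beta=1$ if and only if $\chi^2(\tilde\mu\|\mu)\le\gamma/\tilde\gamma^2-1$ for every pair in $\mathcal L$.*

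*(ii) Suppose that the intended outcome of an action has probability $1-\sigma>0$, but the model believes it is certain. Then*
$$\beta=\min\left\{1,\ \frac{2\log\tilde\gamma}{\log(\gamma(1-\sigma))}\right\}.$$

*(iii) If some pair has $\tilde\mu_j>0=\mu_j$, then $\beta=0$. In particular, $\beta=0$ when $\mathcal L$ contains all pairs within any fixed positive $\ell_1$ distance.*

For $\tilde\gamma=\gamma$, the threshold in (i) is $(1-\gamma)/\gamma$, roughly the reciprocal of the horizon. The gridworlds of Hong et al. have discount $0.98$ and slip probability $0.3$, which the human underestimates. If the relative frequencies of the slip directions are perceived correctly, solving $M(p)\le1$ numerically gives:

| Believed slip probability | 0.25 | 0.20 | 0.15 | 0.10 | 0.05 | 0 |
|---|---|---|---|---|---|---|
| Exponent $\beta$ | 1 | 0.70 | 0.43 | 0.27 | 0.18 | 0.11 |

The linear bound is lost when the believed slip probability falls below about $0.235$. In the last column, halving $\varepsilon^\beta$ requires a model more than $600$ times as accurate. These are worst-case exponents over all environments with this bias. The particular gridworlds have one reward parameter and can be solved by grid search.

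**Myopia and far-sightedness.** A mismatch in horizons matters in only one direction.

**Corollary 9.** *If all lotteries are perceived correctly, then $\beta=\min\{1,\ 2\log\tilde\gamma/\log\gamma\}$.*

Every myopic model, $\tilde\gamma\le\gamma$, therefore has $\beta=1$. For the other direction, read $1/\log(1/\gamma)$ as the length of a demonstration and $1/\log(1/\tilde\gamma)$ as the planning horizon. The linear bound is efficiently attainable exactly when demonstrations last at least half the planning horizon.

## 6 Discussion

**Summary.** Reducing model error improves the guarantee for the MLE linearly. For an efficient learner, the improvement follows a power law whose exponent can be computed from single transitions. The same exponent governs sample size, and one convex program attains it for every bias.

**Limitations and future work.** Our results are worst-case statements about tabular problems with linear rewards and a known bias. We have run no experiments, and we have not optimized the polynomial factors. In the hard instances, $c$ is inverse-polynomially small and some states are rarely visited. If every state has occupancy at least $N^{-O(1)}$, the relaxed MLE has a linear bound under every bias (Remark 11). This suggests starting demonstrations in the states that the human expects to reach but seldom does. We leave open biases whose perceived probabilities depend on the reward, such as optimism.

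## Appendix A: Log-Concavity Implies Assumption 1

Suppose that each $\log\tilde\pi(a\mid s;\cdot)$ is $c$-strongly concave, and let $\bar\theta=(\theta+\theta^*)/2$. Then
$$\sqrt{\tilde\pi(a\mid s;\theta)\,\tilde\pi(a\mid s;\theta^*)}\le\tilde\pi(a\mid s;\bar\theta)\,e^{-c\|\theta-\theta^*\|_2^2/8}.$$
Summing over $a$ gives $D_{1/2}\ge c\|\theta-\theta^*\|_2^2/4$ at every state.

## Appendix B: Proofs

### B.1 Proof of Proposition 3

Call $\ell:\mathcal S\times\mathcal A\to[-B,0]$ *admissible* if $\sum_ae^{\ell(s,a)}\le1$ for all $s$, and put $\delta(\ell)=\mathbb E_{w^*}[\log\pi^*-\ell]$. Every feasible point of (1) gives an admissible function. Since $\|V_\theta\|_\infty\le V_{\max}$, each $(\theta,V_\theta)$ is feasible, and $\delta(\ell_{\theta,V_\theta})=\Delta(\theta)$.

**Lemma 10.** *Let $\hat\ell$ be a data-dependent admissible function whose sample mean is at least that of $\log\tilde\pi(\cdot\mid\cdot\,;\theta^*)$ minus $1/n$. Then $\mathbb E\,\delta(\hat\ell)\le\varepsilon_n$.*

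*Proof.* Work on the support of $w^*$, and put $f=\log\pi^*-\hat\ell$ and $\delta=\delta(\hat\ell)$. Then $f\le B$ and $\mathbb E_{w^*}e^{-f}\le1$. The function $t-1+e^{-t}$ is at least $t^2/2$ for $t\le0$, and at least $t^2/(2+t)$ for $t\ge0$. Hence $\mathbb E_{w^*}f^2\le(B+2)\delta$.

Let $\hat w$ be the empirical distribution and $X=\sum_{s,a}(\hat w-w^*)^2/w^*$, so that $\mathbb EX\le|\mathcal S||\mathcal A|/n$. By Cauchy–Schwarz,
$$\delta\le\mathbb E_{\hat w}f+\sqrt{(B+2)\delta X}\le\mathbb E_{\hat w}f+\frac\delta2+\frac{(B+2)X}2.$$
By hypothesis, the expectation of $\mathbb E_{\hat w}f$ is at most $\varepsilon+1/n$. Rearranging proves the lemma. ∎

For a distribution $\pi$ and positive distributions $\nu,\nu'$, let $Z=\sum_a\sqrt{\nu_a\nu_a'}$. Then
$$D_{\rm KL}(\pi\|\nu)+D_{\rm KL}(\pi\|\nu')=2D_{\rm KL}\big(\pi\,\|\,\sqrt{\nu\nu'}/Z\big)-2\log Z\ge D_{1/2}(\nu,\nu').$$
Averaging over states and using Assumption 1 gives $\frac c4\|\theta-\theta^*\|_2^2\le\varepsilon+\Delta(\theta)$. Lemma 10 gives $\mathbb E\Delta(\tilde\theta)\le\varepsilon_n$. Since $\varepsilon\le\varepsilon_n/2$, the proposition follows. ∎

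### B.2 Proof of Theorem 4

We may assume that $k$ is an integer. Fix a rational $q>2$ with $\beta<2/q<b$, and let $p=q/(q-1)$. Then $M(p)>1$.

**A rare event that the model overweights.** Choose $(\mu,\tilde\mu)\in\mathcal L$, with $J$ outcomes, such that
$$M_0:=\tilde\gamma^{\,p}\gamma^{1-p}\sum_{j:\,\tilde\mu_j>0}\tilde\mu_j^{\,p}\mu_j^{1-p}>1.$$
For a vector $\kappa$ of outcome counts in $L$ independent draws, put $u_\kappa=\tilde\gamma^L\Pr_{\tilde\mu}(\kappa)$ and $v_\kappa=\gamma^L\Pr_\mu(\kappa)$. If $M_0<\infty$, the multinomial theorem gives
$$\sum_{\kappa:\,u_\kappa>0}u_\kappa^p\,v_\kappa^{1-p}=M_0^L.$$
There are at most $(L+1)^J$ terms, so for large $L$ one of them is at least $1$. That term satisfies
$$0<u_\kappa<1,\qquad v_\kappa\le u_\kappa^q.\tag2$$
If $M_0=\infty$, then (2) holds with $L=1$ and an outcome for which $\tilde\mu_j>0=\mu_j$. Fix such $L$ and $\kappa$. They are constants of the reduction.

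**The hard problem.** We use the theorem of Valiant and Vazirani (1986) in the following form. If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean circuit that has exactly one, then $\mathsf{NP}=\mathsf{RP}$.

Write the circuit with NAND gates, encoding true as $+1$ and false as $-1$. For a gate with inputs $y,y'$ and output $z$, introduce a new variable $t\in\{\pm1\}$ and impose $y+y'+2z-t=1$. This equation forces $z=\mathrm{NAND}(y,y')$ and determines $t$. Also require the circuit's output to equal $1$.

We obtain an integer system $Cx=\mathbf 1$ with a unique solution $x\in\{\pm1\}^d$. It has at most $d$ rows, each of $\ell_1$ norm at most $5$. It suffices to find $x$ for large $d$, since bounded $d$ can be handled by enumeration.

**The environment.** Let $\Theta=[-1,1]^d$ and $\mathcal A=\{0,1\}$, and let $K\ge1$ be an integer chosen below. Rewards not listed here are zero.

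- Each row $j$ has a *test* state. Action $1$ earns $(C\theta)_j$, and both actions lead to an absorbing sink.
- Each coordinate $i$ has an *entrance*. Action $0$ leads to the sink, and action $1$ makes the first draw of corridor $i$.
- Inside corridor $i$, either action makes another draw. Draws follow $\mu$ and are believed to follow $\tilde\mu$. They are grouped into blocks of $L$, and the state records $i$, the block number and the current counts. A block that ends with counts other than $\kappa$ ends in an absorbing state.
- After $K$ blocks with counts $\kappa$, the corridor reaches its *end* state. There, action $1$ earns $\theta_i$, action $0$ earns $-\theta_i$, and both lead to the sink.

The initial distribution is uniform on the tests and entrances. Different outcomes of a draw lead to different states, so the instance has bias $\mathcal B$. Put $u=u_\kappa^K$ and $v=v_\kappa^K\le u^q$.

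The shifted value $\bar V=V_\theta-\frac{\log2}{1-\tilde\gamma}$ satisfies $\bar V(s)=\log\big(\frac12\sum_ae^{r+T\bar V}\big)$. It is $0$ at absorbing states and $\log\cosh\theta_i$ at end $i$, and it equals $T\bar V$ inside a corridor. The model's log-odds for action $1$ are therefore
$$(C\theta)_j\ \text{ at test }j,\qquad u\log\cosh\theta_i\ \text{ at entrance }i,\qquad 2\theta_i\ \text{ at end }i,\tag3$$
and $0$ elsewhere.

**Two humans.** Let $\theta^*=x$. The human $\pi^0=\tilde\pi(\cdot\mid\cdot\,;x)$ has $\varepsilon=0$. The human $\pi^1$ agrees with $\pi^0$, except that it acts uniformly at the ends.

The two humans have the same state occupancy, which gives the ends total mass at most $v$. At an end, the KL divergence from $\pi^1$ to $\pi^0$ is $\log\cosh1<1$. Thus $\pi^1$ has $\varepsilon\le u^q$. Moreover, the laws of the two datasets are within total variation distance $nu^q$.

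By (3), $\pi^1$ has log-odds $1$ at tests, $u\log\cosh1$ at entrances, and $0$ elsewhere. *These values do not depend on $x$.* Its dataset can therefore be simulated from $C$ alone, within any fixed total variation error, in time polynomial in $N$ and $n$.

**Verifying Assumption 1.** For $\theta\in\Theta$, let
$$\zeta=\max\big\{\|C\theta-\mathbf 1\|_\infty,\ \max_i(1-|\theta_i|)\big\}.$$
If $\zeta<1/6$, the nearest sign vector $\bar x$ satisfies $\|C\bar x-\mathbf 1\|_\infty\le6\zeta<1$. Integrality and uniqueness then give $\bar x=x$, so $\|\theta-x\|_\infty\le\zeta$. If $\zeta\ge1/6$, then $\|\theta-x\|_\infty\le2\le12\zeta$. In both cases,
$$\|\theta-x\|_2^2\le144\,d\,\zeta^2.$$

Convexity gives $\log\cosh1-\log\cosh\theta_i\ge(1-|\theta_i|)\log\cosh1$, and $\log\cosh1>0.4$. So at some test or entrance, the log-odds $\xi,\xi'\in[-5,5]$ under $\theta$ and $x$ differ by at least $0.4u\zeta$. This state has occupancy at least $(1-\gamma)/(2d)$.

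Let $\psi(\xi)=\log(1+e^\xi)$, which has $\psi''\ge1/200$ on $[-5,5]$. At that state,
$$D_{1/2}=\psi(\xi)+\psi(\xi')-2\psi\Big(\frac{\xi+\xi'}2\Big)\ge\frac{(\xi-\xi')^2}{800}.$$
Thus $\mathbb E_{w^*}D_{1/2}\ge(1-\gamma)u^2\zeta^2/(10^4d)$. Both humans satisfy Assumption 1 with
$$c=\frac{(1-\gamma)u^2}{10^6d^2}.\tag4$$

**Completing the reduction.** Fix an integer $\alpha\ge(3k+3)/(qb-2)$, and take the least $K$ for which $u\le d^{-\alpha}$. Then $1/u\le d^\alpha/u_\kappa$ and $K=O(\log d)$. There are $O(d\log d)$ states, so $N\le d^3$ for large $d$.

For (a), take the human $\pi^1$ and $n=\lceil u^{-qk}\rceil$. For (b), take $\pi^0$ and $n=\lfloor u^{-q}/10\rfloor$. In either case $n$ is polynomial in $d$, and the assumed guarantee with (4) gives
$$\mathbb E\|\hat\theta-x\|_2^2=O\big(d^{3k+2}u^{qb-2}\big)=O(1/d).$$
By Markov's inequality, rounding $\hat\theta$ to signs returns $x$ with probability $1-O(1/d)$.

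Now run the estimator on data simulated from $\pi^1$, with simulation error $1/100$. The success probability falls by at most $1/100$ in (a), and by at most $1/100+1/10$ in (b). We recover $x$ in polynomial time with probability at least $1/2$, so $\mathsf{NP}=\mathsf{RP}$. ∎

### B.3 Proof of Corollary 5

Fix a rational $q>2$ with $2/q>\beta$. Use the construction above with the human $\pi^0$ and $n=\lfloor\eta u^{-q}/40\rfloor$. For a chosen coordinate $i$, stretch its interval to $[-d,d]$ and divide its feature by $d$. Behavior is unchanged. Now $\theta_i^*=dx_i$ and $\|\theta^*\|_2^2=d^2+d-1$, and Assumption 1 holds with the constant (4) divided by $d^2$. The family consists of these problems for all uniquely solvable systems with large $d$, and all $i$.

By Proposition 3, the MLE has expected squared error $O(u^{q-2}d^5\log d)$. This is at most $N^{-k}$ if the constant $\alpha$ is large enough.

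Suppose that an efficient estimator meets the stated bound, and let $Y$ be $\hat\theta_i/d$ clipped to $[-1,1]$. For $d\ge2/\eta$,
$$1-2x_i\,\mathbb EY\le\mathbb E(Y-x_i)^2\le(1-\eta)(1+1/d)\le1-\eta/2,$$
so $x_i\,\mathbb EY\ge\eta/4$. Replace the data by a simulation of $\pi^1$ with error $\eta/40$. The law changes by at most $\eta/20$ in total variation, so $x_i\,\mathbb EY\ge\eta/8$ still holds.

By Hoeffding's inequality, the sign of the average of $O(\eta^{-2}\log d)$ independent runs equals $x_i$ with probability at least $1-1/(2d)$. Doing this for every $i$ recovers $x$ with probability at least $1/2$. ∎

### B.4 Proof of Theorem 6

Let $q=2/b\ge2$, the conjugate exponent of $p$. Norms are taken with respect to $w^*$ or its state marginal. Write $(\Pi f)(s)=\sum_a\pi^*(a\mid s)f(s,a)$.

Fix any feasible point $(\theta,V)$ of (1), and put
$$\ell=\ell_{\theta,V},\qquad D=\Pi(\log\pi^*-\ell),\qquad U=V-V_\theta,\qquad g=TU.$$
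Admissibility gives $0\le D\le B$, and $\mathbb E_{w^*}D=\delta(\ell)$.

**Bounding the inflation of values.** Feasibility says that $V$ dominates its soft Bellman update. That update is a monotone contraction with fixed point $V_\theta$, so $U\ge0$ and $g\ge0$. From the definitions,
$$\log\tilde\pi(a\mid s;\theta)=\ell(s,a)-g(s,a)+U(s).\tag5$$
Hence, at each state,
$$D_{\rm KL}\big(\pi^*\,\|\,\tilde\pi(\cdot\,;\theta)\big)=D+\Pi g-U.\tag6$$
The left side is nonnegative, so $U\le D+\Pi TU$. The matrix $\Pi T$ is nonnegative with row sums $\tilde\gamma<1$. Iterating gives
$$g\le T\sum_{t\ge0}(\Pi T)^tD.\tag7$$

**The inflation enters at second order.** Fix a state, and write $m_a=e^{\ell(s,a)}$ and $y_a=1-e^{-g_a}$. Normalizing (5), and then using $\log t\le t-1$ and $\sum_am_a\le1$, we get
$$-U=\log\sum_am_ae^{-g_a}\le-\sum_am_ay_a.$$
So (6) is at most
$$D+\sum_a\pi_a^*(g_a-y_a)+\sum_a(\pi_a^*-m_a)y_a.$$
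Since $g_a\ge0$, we have $0\le y_a\le g_a$ and $g_a-y_a\le g_a^2/2$. Also,
$$(\pi_a^*-m_a)y_a\le2\sqrt{\pi_a^*}\big(\sqrt{\pi_a^*}-\sqrt{m_a}\big)y_a\le\pi_a^*g_a^2+\big(\sqrt{\pi_a^*}-\sqrt{m_a}\big)^2.$$
Applying $\log t\le t-1$ to $t=\sqrt{m_a/\pi_a^*}$ on the support of $\pi^*$ gives
$$\sum_a\big(\sqrt{\pi_a^*}-\sqrt{m_a}\big)^2\le2-2\sum_a\sqrt{\pi_a^*m_a}\le D.$$
Combining these bounds and averaging over states,
$$\Delta(\theta)\le2\delta(\ell)+\tfrac32\|g\|_2^2.\tag8$$

**Changing from believed to real dynamics.** Write $(Pf)(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$. Every transition satisfies $\sum_{s'}(\tilde\gamma\tilde P)^p(\gamma P)^{1-p}\le M(p)$. This includes the correctly perceived transitions, because $M(p)\ge\tilde\gamma^{\,p}\gamma^{1-p}$ by Jensen's inequality. Hölder's inequality therefore gives, for $f\ge0$,
$$Tf\le\lambda\,\big(\gamma P(f^q)\big)^{1/q}.\tag9$$
The occupancy measure obeys $\gamma\sum_{s,a}w^*(s,a)P(s'\mid s,a)\le w^*(s')$, so $\|Tf\|_q\le\lambda\|f\|_q$. Also $\Pi$ does not increase the $L^q$ norm. If $\lambda<1$, then (7) yields
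$$\|g\|_q\le\frac\lambda{1-\lambda}\|D\|_q.\tag{10}$$

**A bound that includes $\lambda=1$.** Let $\tau_z\ge0$ be the first time at state $z$. Put $h_z(s)=\mathbb E_s\gamma^{\tau_z}$ under $(\pi^*,P)$, and $\tilde h_z(s)=\mathbb E_s\tilde\gamma^{\tau_z}$ under $(\pi^*,\tilde P)$.

The function $\tilde h_z$ is the least nonnegative $f$ with $f(z)\ge1$ and $f\ge\Pi Tf$ away from $z$. By (9) and Jensen's inequality, away from $z$,
$$\Pi T\big(h_z^{1/q}\big)\le(\gamma\Pi Ph_z)^{1/q}=h_z^{1/q}.$$
Hence $\tilde h_z\le h_z^{1/q}$. Applying (9) again gives $(T\tilde h_z)^q\le\gamma Ph_z$.

Now view $\gamma$ as the probability that the real trajectory survives each step. The trajectory visits $(s,a)$ with probability at least $w^*(s,a)$. After its first such visit, it goes on to visit $z$ with probability $\gamma Ph_z(s,a)$. The probability that it visits $z$ at all is at most the expected number of visits, $w^*(z)/(1-\gamma)$. Therefore
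$$w^*(s,a)\,\gamma Ph_z(s,a)\le\frac{w^*(z)}{1-\gamma},\qquad\text{and so}\qquad\|T\tilde h_z\|_q^q\le\frac{|\mathcal S||\mathcal A|\,w^*(z)}{1-\gamma}.$$
Since $\sum_t(\Pi T)^t\mathbf 1_z\le\tilde h_z/(1-\tilde\gamma)$ and $D(z)w^*(z)^{1/q}\le\|D\|_q$, inequality (7) yields
$$\|g\|_q\le\frac1{1-\tilde\gamma}\sum_zD(z)\|T\tilde h_z\|_q\le\frac{|\mathcal S|}{1-\tilde\gamma}\Big(\frac{|\mathcal S||\mathcal A|}{1-\gamma}\Big)^{1/q}\|D\|_q.\tag{11}$$

**Combining the bounds.** By (10) and (11),
$$\|g\|_2^2\le\|g\|_q^2\le\Lambda^2\|D\|_q^2\le\Lambda^2B^{2-b}\delta(\ell)^b.$$
Substitute this into (8). The point $(\theta^*,V_{\theta^*})$ is feasible, so Lemma 10 applies to the output of (1). Jensen's inequality for $t\mapsto t^b$ gives the bound on $\mathbb E\Delta(\hat\theta)$. Proposition 3 then gives the bound on the reward error. ∎

**Remark 11.** Inequalities (7) and (8) hold for every bias. If $w^*(s)\ge w_{\min}>0$ for all $s$, then $\|g\|_\infty\le\|D\|_\infty/(1-\tilde\gamma)$ and $\|D\|_\infty^2\le B\delta(\ell)/w_{\min}$. Hence
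$$\mathbb E\Delta(\hat\theta)\le\Big(2+\frac{3B}{2w_{\min}(1-\tilde\gamma)^2}\Big)\varepsilon_n.$$

### B.5 Proofs of Corollaries 7–9

For Corollary 7, necessity is Theorem 4(b). Sufficiency follows from Theorem 6, because $B$ and $\Lambda$ are polynomial in $N$, $\varepsilon_n\le N^{O(1)}(\varepsilon+1/n)$, and $\varepsilon\le B$.

For Corollary 8(i), $\beta=1$ exactly when $M(2)\le1$, and $M(2)=(\tilde\gamma^2/\gamma)(1+\sup_{\mathcal L}\chi^2)$. For (ii), $M(p)=\tilde\gamma^{\,p}(\gamma(1-\sigma))^{1-p}$, which is at most $1$ exactly when
$$\frac{p-1}p\le\frac{\log\tilde\gamma}{\log(\gamma(1-\sigma))}.$$
For (iii), $M(p)=\infty$ for every $p>1$. Corollary 9 is the calculation in (ii) with $\sigma=0$. ∎
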